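# Spatial Decay in Network LQR Is Undecidable on Grids of Identical Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which networks have an optimal LQR gain that is spatially-exponential decaying (SED) uniformly in the network size. We consider identical agents with rational data and nearest-neighbor couplings, placed on a $d$-dimensional box, with identity cost matrices. We call such a model *scalable* if its optimal gain is SED and its closed loop is exponentially stable, with size-independent constants. Scalability is decidable for $d=1$. We prove that it is undecidable for every $d\ge2$, even when the agent dimension is fixed, $A=1.1I$, and only two scalar parameters of $B$ vary. In the positive instances of the reduction, truncated gains of bounded radius are near-optimal. In the negative instances, every controller with bounded information speed, linear or not, is worse than the optimum by a factor exponential in the side length. For $d\ge3$, undecidability persists when the optimal cost per agent is bounded. For $d=2$, a subexponential bound on the optimal cost restores decidability. The communication radius needed by a scalable model has no computable bound in terms of its data.

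## I. Introduction

Large engineered networks are often built by repeating one module: a vehicle in a platoon, a zone in a building, a cell in an actuator array. Their designers want controllers in which each module uses only nearby information, and whose quality does not deteriorate as modules are added.

Whether this is possible is closely tied to the structure of the centralized optimal controller. If its gains decay with distance at a size-independent rate and its stability margin is uniform, a truncation loses little. It is therefore natural to seek a test that takes the description of one module and reports whether this happens.

For networks without boundary, Bamieh, Paganini and Dahleh [2] obtained decay by Fourier analysis. Motee and Jadbabaie [3] sought an extension to general spatially decaying data, and Curtain [4] showed that further hypotheses are required. Zhang, Li and Li [1] exhibited a chain of identical scalar agents whose optimal gain does not decay. They proved decay, at a rate polylogarithmic in the network size, under a stabilizability assumption, and cautioned that its constants must be checked not to depend on that size. Shin et al. [5] proved size-independent decay for sparse systems under uniform stabilizability and detectability. Zhou and Matias [6] recently did the same for closed-loop responses. These results leave open whether the uniformity they assume can be verified from the module. The boundary matters here, since a long string need not behave like its infinite model [7].

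A second line of work concerns Toeplitz operators and computability. Large box truncations of a Toeplitz operator are governed by operators on the corners, a principle due to Kozak [8, Ch. 8], and the Fredholm theory on a quadrant goes back to Douglas and Howe [9]. Gamarnik [10] used counter machines to prove that stability of random walks in an orthant is undecidable. Cubitt, Perez-Garcia and Wolf [11] proved undecidability of the spectral gap for translation-invariant quantum many-body systems.

**Our Contributions.** We determine the dimensions in which scalability (Definition 2) can be decided, for identical nearest-neighbor agents with $Q=R=I$.

| Network | All models | Models with bounded optimal cost per agent |
|---|---|---|
| Torus, any $d$ | decidable | decidable |
| Box, $d=1$ | decidable | decidable |
| Box, $d=2$ | **undecidable** | decidable |
| Box, $d\ge3$ | **undecidable** | **undecidable** |

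The main result is Theorem 3, which gives the undecidable entries using agents of one fixed dimension. Theorem 1 shows that the stabilizability assumption of [1], with uniform constants, is equivalent to scalability. Hence that assumption cannot be checked algorithmically, and no checkable condition can replace it exactly. Theorem 4 shows that the two possible answers are separated by an exponential gap in the performance of local control.

The closest results in method are [10] and [11]. We borrow from [10] the use of lattice coordinates as counters, and from [11] the idea of fixing the local dimension and placing the input in the coefficients. Our setting differs in two respects. (i) In [10] the transition rules on the faces may be chosen separately, while here boundary agents merely lose their missing neighbors. (ii) In [11] the state space has dimension exponential in the number of sites, while here it is linear. The decidable cases rest on classical operator theory, which we credit where it is used.

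**Notations:** $\|\cdot\|$ is the Euclidean or induced norm and $\|\cdot\|_F$ is the Frobenius norm. For a matrix $B$ of full row rank, $B^\dagger=B^\top(BB^\top)^{-1}$. We write $\mathbb N=\{0,1,\dots\}$ and $a=11/10$.

## II. Problem Settings and Preliminaries

The $N=\ell^d$ agents occupy the box $\Omega_\ell=\{0,\dots,\ell-1\}^d$, with graph distance $\mathrm{dist}$. A *model* is a list of rational matrices $A_e\in\mathbb Q^{n\times n}$ and $B_e\in\mathbb Q^{n\times m}$, indexed by $e\in\{0,\pm e_1,\dots,\pm e_d\}$. It defines, for every $\ell$, the system

$$
x^i_{t+1}=\sum_{e:\ i-e\in\Omega_\ell}\big(A_ex_t^{i-e}+B_eu_t^{i-e}\big)+w^i_{t+1},\qquad x_0=w_0,
$$

where the $w_t$ are independent standard Gaussian vectors. The cost is

$$
J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big(\|x_t\|^2+\|u_t\|^2\big).
$$

Let $S_j$ be the shift by $e_j$, truncated to the box. The global matrices $A_\ell,B_\ell$ have the form

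$$
I\otimes X_0+\sum_{j=1}^d\big(S_j\otimes X_{e_j}+S_j^\top\otimes X_{-e_j}\big).\tag{1}
$$

The *periodic* version of the model uses cyclic shifts and the distance on the torus.

When $(A_\ell,B_\ell)$ is stabilizable, let $P_\ell$ be the stabilizing Riccati solution, $u=-K_\ell x$ the optimal controller, and $J_\ell^\star=\operatorname{tr}P_\ell$ its cost. Otherwise set $J^\star_\ell=\infty$.

### A. Spatially exponential decaying structure

**Definition 1** (SED [1]). A block matrix $X$ is $(c,\gamma)$-SED if $\|[X]_{ij}\|\le ce^{-\gamma\,\mathrm{dist}(i,j)}$ for all agents $i,j$.

**Definition 2** (Scalability). A model is *scalable* if there are $c,\gamma,\tau,\rho>0$ such that, for all sufficiently large $\ell$, the gain $K_\ell$ exists, is $(c,\gamma)$-SED, and satisfies $\|(A_\ell-B_\ell K_\ell)^t\|\le\tau e^{-\rho t}$ for all $t$.

On a lattice of fixed dimension, uniformly SED matrices have uniformly bounded norm, by the Schur test.

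### B. Two counter-examples

Take $d=n=m=1$ and $A_\ell=aI$. The counter-example of [1] is $B_\ell=I+S^\top$. Its defect is visible to Fourier analysis, because the symbol of $B$ vanishes at frequency $\pi$.

Now take $B_\ell=I-2S$. The symbol never vanishes. However, the unstable mode $\sum_i2^{-i}x^i$, concentrated at the left end, is driven only by the actuator at the right end, and with gain $2^{-(\ell-1)}$. One additional actuator at the left end, of any nonzero strength, repairs this defect.

Our construction places these two chains on the boundary of a grid.

## III. Main Results

### A. A criterion, and the decidable cases

For $\Omega\subset\mathbb Z^d$, let $A_\Omega,B_\Omega$ be the model restricted to $\Omega$. Define

$$
H_\Omega(z)=[\,zI-A_\Omega,\ B_\Omega\,]^*,\qquad
\mu(\Omega)=\inf_{|z|\ge1}\ \inf_{\|f\|=1}\|H_\Omega(z)f\|,
$$

where $f\in\ell^2(\Omega;\mathbb C^n)$. Put $\mu_\ell=\mu(\Omega_\ell)$, and let $\mu_\infty$ be the minimum of $\mu$ over the $2^d$ orthants. Let $\nu=\sum_{e\ne0}\|[A_e,\ B_e]\|$.

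**Theorem 1.** *For $\ell\ge3$ we have $|\mu_\ell-\mu_\infty|\le\pi\nu/(\ell-1)$. The following are equivalent.*

1. *The model is scalable.*
2. *For all large $\ell$ there are gains that are SED and exponentially stabilizing, with constants independent of $\ell$.*
3. *$\mu_\infty>0$.*

*In particular, the scalable models form a recursively enumerable set.*

Condition 2 is Assumption 4 of [1] with uniform constants.

**Theorem 2.** *There are algorithms that decide scalability in each of the following cases:*

1. *the periodic version, for any $d$;*
2. *$d=1$;*
3. *$d=2$, for models promised to satisfy $\liminf_\ell\ \ell^{-1}\ln J_\ell^\star=0$.*

### B. Undecidability on grids

Fix a recursively enumerable set $\mathcal U\subset\{1,2,\dots\}$ that is not recursive, such as the halting set.

**Theorem 3.** *Let $d\in\{2,3\}$. There are fixed rational matrices $B_e^0,B_e^1,B_e^2$, a constant $C$, and computable sequences $q_k\in\mathbb Q\cap[0,\frac12]$ and $\ell_k\in\mathbb N$ with the following properties. For $k\ge1$, let $\mathcal M_k$ be the model*

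$$
A_\ell=1.1\,I,\qquad B_e=B_e^0+k^{-1}B_e^1+q_kB_e^2 .
$$

*Every finite network of $\mathcal M_k$ is controllable, and the periodic version of $\mathcal M_k$ is scalable. Moreover:*

1. *If $k\in\mathcal U$, then $\mathcal M_k$ is scalable.*
2. *If $k\notin\mathcal U$, then for every $\ell\ge\ell_k$ there are agents $i,j$ with $\mathrm{dist}(i,j)=\ell-1$ and $\|[K_\ell]_{ij}\|\ge0.1$.*
3. *If $d=3$, then $J^\star_\ell\le CN$ for all $k$ and all $\ell\ge\ell_k$.*

Adding lattice directions with no coupling produces independent copies of the system. This gives the following consequence.

**Corollary 1.** *For every $d\ge2$ and suitable fixed $n,m$, it is undecidable whether a model is scalable, and also whether its optimal gains are uniformly SED. For $d\ge3$ this remains true among models with $\sup_\ell J_\ell^\star/N<\infty$.*

The construction also gives a result in operator theory.

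**Corollary 2.** *For some fixed $n$, invertibility on $\ell^2(\mathbb N^2;\mathbb C^n)$ of Toeplitz operators of the form (1) with rational $n\times n$ coefficients is undecidable, even among Fredholm operators of index zero.*

### C. Performance of local controllers

The $\kappa$-truncated gain $K_\ell^\kappa$ keeps the blocks of $K_\ell$ with $\mathrm{dist}(i,j)\le\kappa-1$. For lower bounds we allow a much larger class. A controller has *speed $\kappa$* if each $u_t^i$ is a measurable function of

$$
\{w_s^j:\ s\le t,\ \mathrm{dist}(i,j)\le\kappa(t-s+1)\}.
$$

This class contains $K^\kappa_\ell$. It also allows nonlinear laws, unlimited memory, and messages relayed at $\kappa$ hops per step. Let $J_{\ell,\kappa}$ be the infimum of the cost over it.

**Theorem 4.** *The models of Theorem 3 satisfy the following.*

1. *If $k\in\mathcal U$, there are $c,\gamma,\kappa_0>0$, depending on $k$, such that*
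$$J(K_\ell^\kappa)\le(1+ce^{-\gamma\kappa})J_\ell^\star\quad\text{for all }\ell\text{ and all }\kappa\ge\kappa_0 .$$
2. *If $k\notin\mathcal U$, then, with $C$ independent of $k$,*
$$J_{\ell,\kappa}\ge\frac{1.1^{2\ell/\kappa}}{CN}\,J^\star_\ell\quad\text{for all }\ell\ge\ell_k\text{ and all }\kappa\ge1 .$$

**Corollary 3.** *There is no computable function $r$ such that $J_{\ell,r(k)}\le r(k)J^\star_\ell$ for all $k\in\mathcal U$ and all $\ell$.*

*Remark 1 (Scope).* The fixed agent dimension is large, and we do not estimate it. Scalability is an open condition on the data, and our negative instances rely on an exact cancellation. Corollary 3, however, concerns only scalable models. Each of them admits near-optimal control with bounded radius, but that radius cannot be bounded by any computation from the data. For $d=2$ our negative instances have exponentially large optimal cost, and Theorem 2 shows that this is unavoidable.

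## IV. Proof Enabler: A Closed Form for the Gain

When $A=aI$, the nonlocal part of the optimal gain can be isolated exactly. Both lemmas of this section are proved in Appendix A.

**Lemma 1.** *Let $A_\ell=aI$, and let $B_\ell$ be a nearest-neighbor matrix of full row rank with $\|B_\ell\|\le b$, on a box or torus. Then $\|A_\ell-B_\ell K_\ell\|\le1/a$ and*

$$
K_\ell=(a-a^{-1})B_\ell^\dagger+L_\ell ,\tag{2}
$$

*where $L_\ell$ is SED with constants depending only on $b$. If $\|B_\ell^\dagger\|$ is bounded in $\ell$, then $K_\ell$ is uniformly SED and $\|P_\ell\|$ is bounded.*

For the counter-example of [1], $B_\ell^{-1}$ has entries $\pm1$ on and above the diagonal. By (2), the far entries of $K_\ell$ above the diagonal approach $\pm21/110$.

The next lemma treats an unstable mode that only one remote actuator can reach.

**Lemma 2.** *In the setting of Lemma 1, suppose that $\psi^\top B_\ell u=\beta\upsilon$ for all $u$, where $\beta>0$ and $\upsilon$ is one scalar input of agent $i$. Suppose that $\psi$ has an entry $\pm1$ at an agent $j$ with $\mathrm{dist}(i,j)=\ell-1$. Then*

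$$
\|[K_\ell]_{ij}\|\ge\frac{a-a^{-1}}{\beta}-ce^{-\gamma(\ell-1)},\qquad
J_{\ell,\kappa}\ge\frac{(a-1)^2}{\beta^2}\,a^{2\ell/\kappa-4},
$$

*where $c,\gamma$ depend only on $b$.*

## V. Proof Sketches

This section outlines the construction behind Theorems 3 and 4. Complete proofs are in Appendices B and C.

*Step 1: The boundary supplies a zero test.* The matrices

$$
E_j=I-S_jS_j^\top,\qquad E=E_1E_2
$$

project onto the face $\{i_j=0\}$ and onto $\{i_1=i_2=0\}$. They are not of the form (1). Nevertheless, every polynomial in the shifts is a Schur complement of a matrix of the form (1). On the torus, $E_j=0$.

*Step 2: The grid runs a counter machine.* The first two coordinates of a site serve as counters. The matrices $S_j,S_j^\top,E_j$ implement increment, decrement and zero test. A convergent Neumann series adds up the damped outputs of the machine into one number at the corner.

*Step 3: Two coefficients select the input.* One fixed machine lists the elements $j_1,j_2,\dots$ of $\mathcal U$. At stage $s$ it outputs

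$$
g_s(p)=\prod_{1\le r\le s,\ r\ne j_s}(1-rp)^2 .\tag{3}
$$

For $p=1/k$ and $s\ge k$, this vanishes unless $j_s=k$. The stages $s<k$ contribute a computable amount, which the second coefficient $q_k$ cancels.

*Step 4: The remainder repairs a defective chain.* What is left is a number $\delta$ that is eventually positive exactly when $k\in\mathcal U$. For $d=2$ it is the strength of the additional actuator in Section II-B. For $d=3$ each layer runs the machine, and $\delta$ is added to the diagonal of the counter-example of [1].

The outcome is the following statement.

**Lemma 3.** *There are models $\mathcal M_k$ of the form in Theorem 3, a computable sequence $\ell_k$, and a constant $C$ such that, after ordering the coordinates,*

$$
B_\ell=\begin{bmatrix}B_{11}&B_{12}\\B_{21}&D\end{bmatrix},\qquad\|B_\ell\|,\ \|D^{-1}\|\le C,
$$

*and the Schur complement $F=B_{11}-B_{12}D^{-1}B_{21}$ is*

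$$
F=\begin{cases}[\,I-2E_2S_1,\ \ \delta E\,],&d=2,\\[2pt] I+E(\delta I+S_3^\top),&d=3.\end{cases}\tag{4}
$$

*Here $\delta=\delta_{k,\ell}\in[-\frac12,\frac12]$ is a computable rational number. For $\ell\ge\ell_k$ it is nonnegative and nondecreasing in $\ell$, and it is positive for some such $\ell$ if and only if $k\in\mathcal U$. On the torus the same bounds hold, with $F=[I,\ 0]$ or $F=I$ respectively.*

## VI. Conclusions and Future Directions

For identical nearest-neighbor agents, size-independent locality of the optimal controller is characterized by a Hautus condition at the corners of the network. The condition can be decided on chains and cannot be decided on grids. In three dimensions, the optimal cost per agent can be bounded while no algorithm can tell whether local control is nearly optimal or exponentially worse.

Two questions remain. One is the smallest agent dimension for which undecidability holds. The other is whether physical structure, such as passivity or positivity, makes the corner condition decidable.

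## Appendix

### A. Proofs of Lemmas 1 and 2

We omit the subscript $\ell$.

*Proof of Lemma 1.* A singular value decomposition of $B$ separates the problem into scalar systems $x^+=ax+\sigma u$ with $\sigma>0$. Inputs in $\ker B$ are unused.

For one scalar system, the Riccati solution $p$ and the closed-loop pole $\lambda$ satisfy $\lambda=a/(1+\sigma^2p)$ and $p=1+a\lambda p$. Eliminating $p$ shows that $\lambda=\lambda(\sigma^2)$, where $\lambda(s)$ is the smaller root of

$$
\lambda+\lambda^{-1}=a+a^{-1}+s/a .
$$

This function is analytic near $[0,\infty)$. It has $\lambda(0)=1/a$, and $0<\lambda(s)<1/a$ for $s>0$. Therefore

$$
A-BK=\lambda(BB^\top),\qquad K=B^\dagger\big(aI-\lambda(BB^\top)\big),\qquad P=\big(I-a\lambda(BB^\top)\big)^{-1}.
$$

The function $G(s)=(\lambda(s)-1/a)/s$ is also analytic near $[0,\infty)$, and (2) holds with $L=-B^\top G(BB^\top)$.

We now use the polynomial approximation argument of [12]. By Bernstein's theorem, polynomials $G_r$ of degree $r$ approximate $G$ on $[0,b^2]$ with error exponentially small in $r$. The blocks of $B^\top G_r(BB^\top)$ vanish beyond distance $2r+1$. Hence $L$ is SED with constants depending only on $b$.

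If $\|B^\dagger\|\le b'$, the same argument applies to $1/s$ on $[b'^{-2},b^2]$ and shows that $B^\dagger$ is uniformly SED. The formula for $P$ then bounds $\|P\|$. ∎

*Proof of Lemma 2.* The row of $B^\dagger$ belonging to $\upsilon$ is $\beta^{-1}\psi^\top BB^\dagger=\beta^{-1}\psi^\top$. The first claim follows from (2).

For the second, take a controller of speed $\kappa$ with $J<\infty$. The scalar $y_t=\psi^\top x_t$ obeys

$$
y_{t+1}=ay_t+\beta\upsilon_t+\psi^\top w_{t+1}.
$$

Let $\xi_t$ be the coordinate of $w_t^j$ at which $\psi$ equals $\pm1$, multiplied by that sign. Then $\mathbb E[y_t\xi_t]=1$ and

$$
\mathbb E[y_{t+r+1}\xi_t]=a\,\mathbb E[y_{t+r}\xi_t]+\beta\,\mathbb E[\upsilon_{t+r}\xi_t].
$$

Put $r_0=\lceil(\ell-1)/\kappa\rceil-1$. For $r<r_0$ the input $\upsilon_{t+r}$ is independent of $\xi_t$. Since $J<\infty$, second moments grow at most linearly in time, so $a^{-r}\mathbb E[y_{t+r}\xi_t]\to0$. Solving the recursion gives

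$$
1=-\beta\sum_{r\ge r_0}a^{-r-1}\,\mathbb E[\upsilon_{t+r}\xi_t].
$$

Let $\Theta=\sum_{r\ge r_0}a^{-r-1}=a^{-r_0}/(a-1)$. By Cauchy–Schwarz,

$$
1\le\beta^2\Theta\sum_{r\ge r_0}a^{-r-1}\,\mathbb E\,\upsilon_{t+r}^2 .
$$

Average over $t<T$ and let $T\to\infty$. The limit passes through the sum because $\sum_{t<T+r}\mathbb E\upsilon_t^2=O(T+r)$. We obtain $1\le\beta^2\Theta^2J$. Finally, $r_0\ge\ell/\kappa-2$. ∎

### B. Proof of Lemma 3

**The machine.** Let $j_1,j_2,\dots$ be a computable enumeration of $\mathcal U$ in which every element occurs infinitely often. Define an infinite word over $\{+,\times,\#\}$ as follows. Its $s$-th block contains two copies of $+^r\times$ for each $r\in\{1,\dots,s\}\setminus\{j_s\}$, followed by $\#$.

This word is computable. Minsky's theorem [13, Ch. 14] says that any register machine can be simulated, instruction by instruction, with two counters. So the word is printed by a fixed deterministic two-counter machine started with both counters zero. Each state $\sigma$ of this machine carries one instruction of the following types:

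- increment counter $j$ and go to $\sigma'$;
- if counter $j$ is zero, go to $\sigma'$; otherwise decrement it and go to $\sigma''$;
- print a letter $\alpha$ and go to $\sigma'$.

Let the letters act on $v\in\mathbb R^3$ by

$$
Z_+v=(v_1,\,v_2,\,v_3+v_2),\qquad Z_\times v=(v_1,\,v_2-pv_3,\,0),\qquad Z_\#v=(v_1,\,v_1,\,0).
$$

The word $+^r\times$ maps $(1,y,0)$ to $(1,(1-rp)y,0)$. Starting from $(1,1,0)$, the second coordinate just before the $s$-th $\#$ is therefore $g_s(p)$ from (3).

**The machine as a matrix.** Give each site one copy of $\mathbb R^3$ for every machine state, and one further scalar coordinate with unit vector $o$. Write $T_{\sigma'\sigma}$ for the matrix unit that sends state $\sigma$ to $\sigma'$. Let $M$ be the sum of the following terms.

- For an increment: $S_j\otimes T_{\sigma'\sigma}\otimes I_3$.
- For a test: $E_j\otimes T_{\sigma'\sigma}\otimes I_3+S_j^\top\otimes T_{\sigma''\sigma}\otimes I_3$.
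- For printing $\alpha$: $I\otimes T_{\sigma'\sigma}\otimes Z_\alpha$.
- For printing $\#$: in addition, the map that copies $v_2$ of state $\sigma$ to the coordinate $o$ at the same site.
- Once: $(S_1^\top+S_2^\top)\otimes oo^\top$.

The matrix $M$ is a polynomial in the shifts, affine in $p$. Choose a rational $\theta>0$ with $\|\theta M\|\le1/4$ for all $|p|\le1$, on all boxes and tori and on the quadrant. Put $\Gamma=I-\theta M$, and let $\iota$ be the vector $(1,1,0)$ placed in the initial state.

For $d=2$, place $\iota$ at the corner and apply $M$ repeatedly. Apart from the $o$ coordinates, the result after $t$ steps sits at the site given by the counters, in the current machine state, and holds the current $v$. This continues until a counter reaches $\ell$, when that part of the vector becomes zero.

Suppose the $s$-th $\#$ is printed at step $t_s$, with counters $(\alpha_s,\alpha_s')$. It deposits $g_s(p)$ in the $o$ coordinate of that site. The deposit reaches the corner along every monotone lattice path and then disappears. Expanding $\Gamma^{-1}=\sum_t\theta^tM^t$ gives

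$$
(E\otimes o^\top)\,\Gamma^{-1}(E\otimes\iota)=h_\ell(p)\,E,\qquad h_\ell(p)=\sum_{s\le s(\ell)}b_s\,g_s(p).\tag{5}
$$

Here

$$
b_s=\theta^{\,t_s+\alpha_s+\alpha_s'}\binom{\alpha_s+\alpha_s'}{\alpha_s}>0,
$$

and $s(\ell)$ is the number of blocks completed before a counter reaches $\ell$. It is nondecreasing and tends to infinity. Identity (5) also holds for $d=3$, since $M$ acts separately on each layer.

Every $g_s$ is nonnegative and $o^\top\iota=0$. Hence

$$
0\le h_\ell(p)\le\sqrt2\sum_{t\ge1}4^{-t}<\tfrac12 .
$$

**The parameters.** Set $p=1/k$ and

$$
q_k=\sum_{s<k}b_s\,g_s(1/k),\qquad\delta_{k,\ell}=h_\ell(1/k)-q_k .
$$

By running the machine for $k$ blocks, we compute $q_k$ and an integer $\ell_k$ with $s(\ell_k)\ge k$. In particular $q_k\in[0,\frac12]$. The number $\delta_{k,\ell}$ is computed from (5) by inverting a rational matrix.

For $s\ge k$, the value $g_s(1/k)$ is zero if $j_s\ne k$ and positive if $j_s=k$. Thus, for $\ell\ge\ell_k$,

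$$
\delta_{k,\ell}=\sum_{k\le s\le s(\ell),\ j_s=k}b_s\,g_s(1/k).
$$

All the claims about $\delta$ follow.

**Attaching the chain.** Define

$$
W=\left[\begin{array}{cc|c}I-2E_2S_1&-qE&E\otimes o^\top\\\hline0&-E\otimes\iota&\Gamma\end{array}\right]\quad(d=2),
$$

$$
W=\left[\begin{array}{c|c}I+E(S_3^\top-qI)&E\otimes o^\top\\\hline-E\otimes\iota&\Gamma\end{array}\right]\quad(d=3).
$$

By (5), at $(p,q)=(1/k,q_k)$ the Schur complement of $\Gamma$ in $W$ is the matrix $F$ of (4). On the torus $E_1=E_2=0$, so it is $[I,\ 0]$ or $I$.

**Reduction to nearest neighbors.** We apply Higman's linearization [14]. Expand each scalar-channel entry of $W$ into monomials $cX_1\cdots X_r$, where each $X_i$ is some $S_j$ or $S_j^\top$, and $c$ is affine in $(p,q)$.

Consider a monomial with $r\ge2$ that acts on an input channel $u$. Introduce new scalar input channels $y_1,\dots,y_{r-1}$ and new rows

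$$
y_1-X_ru,\qquad y_2-X_{r-1}y_1,\qquad\dots,\qquad y_{r-1}-X_2y_{r-2}.
$$

In the original row, replace the monomial by $cX_1y_{r-1}$.

Doing this for all such monomials produces a matrix $B_\ell$ of the form (1). Its size per agent is fixed, and its coefficients are affine in $(p,q)$. The block of new rows and columns is unit triangular, its inverse is uniformly bounded, and its Schur complement is $W$.

Let $D$ consist of the new channels together with the machine channels. Eliminating the new channels from $D$ leaves $\Gamma$, and $\|\Gamma^{-1}\|\le4/3$. So $D^{-1}$ is uniformly bounded. Eliminating the two groups of channels in succession shows that the Schur complement of $D$ in $B_\ell$ is $F$. ∎

### C. Proofs of Theorems 3 and 4 and Corollaries 2 and 3

In this appendix, $C$ denotes constants independent of $k$, $\ell$ and $\kappa$. We have

$$
B_\ell=\begin{bmatrix}I&B_{12}D^{-1}\\0&I\end{bmatrix}\begin{bmatrix}F&0\\0&D\end{bmatrix}\begin{bmatrix}I&0\\D^{-1}B_{21}&I\end{bmatrix}.
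$$

The outer factors and their inverses are uniformly bounded. So any right inverse $V$ of $F$ gives

$$
\|B_\ell^\dagger\|\le C(1+\|V\|),\qquad J^\star_\ell\le C(N+\|V\|_F^2).\tag{6}
$$

For the second bound, use $u=-aB_\ell^\dagger x$, which gives $x_t=w_t$. Also, for every $\phi$, the vector $\psi^\top=[\phi^\top,\ -\phi^\top B_{12}D^{-1}]$ satisfies

$$
\psi^\top B_\ell=[\phi^\top F,\ 0].\tag{7}
$$

**Controllability and the torus.** The matrices $I-2E_2S_1$ and $I+E(\delta I+S_3^\top)$ are triangular with nonzero diagonal. Hence $B_\ell$ has full row rank, and every finite network is controllable. On the torus we may take $\|V\|=1$, and Lemma 1 gives scalability.

**The case $k\in\mathcal U$.** There is $\delta_0>0$ with $\delta\ge\delta_0$ for all large $\ell$.

For $d=3$, the matrix $F$ equals $(1+\delta)I+S^\top$ on the line $i_1=i_2=0$ and the identity elsewhere. So $\|F^{-1}\|\le1/\delta_0$.

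For $d=2$, it suffices to solve, along the edge $i_2=0$,

$$
u_0+\delta u'=f_0,\qquad u_x-2u_{x-1}=f_x\quad(1\le x<\ell).
$$

Set $u_{\ell-1}=0$, then $u_{x-1}=(u_x-f_x)/2$, and finally $u'=(f_0-u_0)/\delta$. This gives a right inverse of norm at most $1+2/\delta_0$.

In both cases $\sup_\ell\|B_\ell^\dagger\|<\infty$ by (6), since the remaining values of $\ell$ are finite in number. Lemma 1 proves Theorem 3(1).

Put $\Delta=K_\ell^\kappa-K_\ell$. By the Schur test, $\|\Delta\|$ is exponentially small in $\kappa$, uniformly in $\ell$. For large $\kappa$ the truncated closed loop has norm at most $(1+1/a)/2$, so its stationary covariance $\Sigma$ is uniformly bounded. Completing the square gives

$$
J(K_\ell^\kappa)-J_\ell^\star=\operatorname{tr}\big(\Sigma\,\Delta^\top(I+B_\ell^\top P_\ell B_\ell)\Delta\big).
$$

Since $\|P_\ell\|$ is bounded and $J^\star_\ell\ge N$, Theorem 4(1) follows.

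**The cost for $d=3$.** If $\delta\ge0$, all entries of $((1+\delta)I+S^\top)^{-1}$ have modulus at most one. Thus $\|F^{-1}\|_F^2\le N+\ell^2$, and (6) proves Theorem 3(3).

**The case $\delta=0$.** This covers all $k\notin\mathcal U$ with $\ell\ge\ell_k$.

For $d=2$, let $\phi$ equal $2^{-x}$ at the site $(x,0)$ and zero elsewhere. Then $\phi^\top F$ has a single nonzero entry, $\beta=2^{-(\ell-1)}$, at $i=(\ell-1,0)$. Take $j=(0,0)$. Since $\|(I-2S)^{-1}\|_F^2\le4^\ell$, (6) gives $J^\star_\ell\le C4^\ell$.

For $d=3$, let $\phi$ equal $(-1)^x$ at the site $(0,0,x)$ and zero elsewhere. Then $\phi^\top F$ has a single nonzero entry, $\beta=1$, at $i=(0,0,0)$. Take $j=(0,0,\ell-1)$. Here $J^\star_\ell\le CN$.

By (7), Lemma 2 applies in both cases. We have $a-a^{-1}>0.19$ and $\beta\le1$. After increasing every $\ell_k$ by a fixed constant, its first bound proves Theorem 3(2). Its second bound gives

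$$
J_{\ell,\kappa}\ge\frac{a^{2\ell/\kappa}}{CN}J_\ell^\star\qquad\text{whenever }\delta_{k,\ell}=0,\tag{8}
$$

which proves Theorem 4(2). ∎

*Proof of Corollary 3.* Suppose such a function $r$ exists. Given $k$, compute $\ell\ge\ell_k$ with $a^{2\ell/r(k)}>C\ell^d\,r(k)$, for a fixed integer $C$ valid in (8). If $k\in\mathcal U$, then (8) forces $\delta_{k,\ell}>0$. If $k\notin\mathcal U$, then $\delta_{k,\ell}=0$. Computing $\delta_{k,\ell}$ would decide $\mathcal U$, a contradiction. ∎

*Proof of Corollary 2.* Carry out Appendix B on $\mathbb N^2$, with unilateral shifts and

$$
W=\begin{bmatrix}I-(1+q)E&E\otimes o^\top\\-E\otimes\iota&\Gamma\end{bmatrix}.
$$

The sum in (5) now runs over all $s$. The linearized operator is a square Toeplitz operator. Up to invertible factors, it is the direct sum of $D$ and $I-E+\delta E$, where $\delta=\lim_\ell\delta_{k,\ell}$. Since $E$ has rank one, the operator is Fredholm of index zero. It is invertible exactly when $\delta\ne0$, that is, when $k\in\mathcal U$. ∎

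### D. Proof of Theorem 1

We first record a localization estimate. It is a multidimensional form of the weighted truncation argument in [15].

**Lemma 4.** *Let $L\ge3$ and $H=H_\Omega(z)$. Suppose that $\|Hg\|\ge\mu\|g\|$ whenever $g$ is supported in the intersection of $\operatorname{supp}f$ with a cube of $L-2$ sites per side. Then $\|Hf\|\ge\big(\mu-\frac{\pi\nu}{L-1}\big)\|f\|$.*

*Proof.* Let $\chi$ be the tensor product of $d$ copies of $\sin(\pi x/(L-1))$, restricted to $1\le x\le L-2$ and normalized in $\ell^2$. Write $\chi_y$ for its translate by $y\in\mathbb Z^d$. For every site $x$ and unit step $e$,

$$
\sum_y\chi_y(x)^2=1,\qquad\sum_y\big(\chi_y(x+e)-\chi_y(x)\big)^2=2-2\cos\frac{\pi}{L-1}\le\frac{\pi^2}{(L-1)^2}.
$$

The on-site part of $H$ commutes with $\chi_y$. Applying the triangle inequality to the $2d$ remaining terms gives

$$
\mu\|f\|\le\Big(\sum_y\|H\chi_yf\|^2\Big)^{1/2}\le\|Hf\|+\frac{\pi\nu}{L-1}\|f\|.\qquad∎
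$$

**The estimate on $\mu_\ell$.** Take $L=\ell$. The part of such a cube inside an orthant, together with its neighbors in the orthant, lies in a translate of $\Omega_\ell$ contained in the orthant. Hence $\mu_\infty\ge\mu_\ell-\pi\nu/(\ell-1)$.

Conversely, such a cube meets at most one of the two faces of $\Omega_\ell$ in each direction. On vectors supported there, $H_{\Omega_\ell}$ acts as it does on a translated orthant. Hence $\mu_\ell\ge\mu_\infty-\pi\nu/(\ell-1)$.

**1 implies 2.** This is immediate.

**2 implies 3.** For any stabilizing gain $K$ and $|z|\ge1$,

$$
[\,zI-A,\ B\,]\begin{bmatrix}I\\K\end{bmatrix}(zI-A+BK)^{-1}=I.\tag{9}
$$

Under condition 2 this right inverse is uniformly bounded. Hence $\liminf\mu_\ell>0$.

**3 implies 1.** Choose $\ell_0$ with $\mu_\ell\ge\mu_\infty/2$ for $\ell\ge\ell_0$. Let $\mathbf A,\mathbf B$ be the direct sums of $A_\ell,B_\ell$ over these $\ell$. The operator $[I-\zeta\mathbf A,\ -\zeta\mathbf B]$ is right invertible for $|\zeta|\le1$, and hence on a slightly larger open disc.

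Allan's theorem [16] states that a holomorphic function on a disc, with values in a unital Banach algebra and right invertible at each point, has a holomorphic right inverse. It applies after identifying the domain and range Hilbert spaces. The Taylor coefficients $(\Phi_t^x,\Phi_t^u)$ of this right inverse decay exponentially and satisfy

$$
\Phi_0^x=I,\qquad\Phi^x_{t+1}=\mathbf A\Phi_t^x+\mathbf B\Phi^u_t .
$$

Their $\ell$-th diagonal blocks give trajectories of cost at most $\bar p\|x_0\|^2$, with $\bar p$ independent of $\ell$. So $P_\ell$ exists and $\|P_\ell\|\le\bar p$.

The identity $P=I+K^\top K+(A-BK)^\top P(A-BK)$ then yields

$$
\|K_\ell\|\le\sqrt{\bar p},\qquad\|(A_\ell-B_\ell K_\ell)^t\|\le\sqrt{\bar p}\,(1-1/\bar p)^{t/2}.\tag{10}
$$

Finally we use [5, Theorem 3.3]. It states that the optimal gain is SED, with constants depending only on the assumed bounds, when the data are nearest-neighbor and bounded, $R$ is uniformly positive, and the system is uniformly stabilizable and detectable with bounded gains. Stabilizability is (10), and detectability holds because $Q=I$.

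**Enumerability.** Fix a rational $\bar\nu>\nu$. By the estimate on $\mu_\ell$, we have $\mu_\infty>0$ exactly when $\mu_\ell>4\bar\nu/(\ell-1)$ for some $\ell\ge3$. For each $\ell$ this is a first-order statement about real numbers with rational coefficients. Such statements are decidable by Tarski's theorem [17]. ∎

### E. Proof of Theorem 2

**Periodic networks.** The proof that scalability is equivalent to $\liminf\mu_\ell>0$ applies unchanged on the torus. There, the Fourier transform shows that $\mu_\ell\to\mu(\mathbb Z^d)$. This limit is positive exactly when the following *bulk condition* holds: the symbol $[zI-A(\omega),\ B(\omega)]$ has full row rank for all $|z|\ge1$ and $|\omega_1|=\dots=|\omega_d|=1$. The condition is first-order, so it is decidable.

**Chains.** By Theorem 1, we must test the two half-lines. By symmetry, consider $\mathbb N$ and write

$$
(Hf)_x=H_+f_{x-1}+H_0(z)f_x+H_-f_{x+1},\qquad f_{-1}=0 .
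$$

The bulk condition is necessary, because a finitely supported vector on $\mathbb Z$ can be translated into $\mathbb N$. Assume it holds. Then $H_{\mathbb N}(z)$ differs by finite rank from the restriction of $H_{\mathbb Z}(z)$, which is bounded below. So $H_{\mathbb N}(z)$ is bounded below exactly when it is injective. Its lower bound is continuous in $z$ and grows as $|z|\to\infty$. Thus $\mu(\mathbb N)>0$ exactly when $H_{\mathbb N}(z)$ is injective for all $|z|\ge1$.

Let $\mathcal V$ be the space of square-summable $f$ with $(Hf)_x=0$ for all $x\ge1$. If $f\in\mathcal V$ has $f_0=f_1=0$, then its extension by zero lies in $\ker H_{\mathbb Z}(z)$, so $f=0$. Hence $\dim\mathcal V\le2n$.

The left shift preserves $\mathcal V$, and its powers tend to zero there. Every element of $\mathcal V$ therefore has the form $f_x=XY^xv$, where $Y$ is a stable $2n\times2n$ matrix representing this shift, padded with zeros if necessary. It follows that $H_{\mathbb N}(z)$ fails to be injective exactly when there are complex $X,Y,v$ and $\Lambda\succ0$ with

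$$
\Lambda-Y^*\Lambda Y\succ0,\qquad H_+X+H_0XY+H_-XY^2=0,
$$

$$
(H_0X+H_-XY)v=0,\qquad(Xv,\ XYv)\ne0 .
$$

This is a first-order condition, and Tarski's theorem decides it.

**Planar grids with subexponential cost.** A Fourier transform along the edge turns a half-plane into a family of half-lines, indexed by $|\omega|=1$. By compactness and the preceding argument, it is decidable whether the minimum $\bar\mu$ of $\mu$ over the four half-planes is positive. We claim that, under the promise, $\bar\mu>0$ is equivalent to scalability.

If $\bar\mu=0$, translating finitely supported vectors along the edge gives $\mu_\infty=0$. Suppose instead that $\bar\mu>0$ and $\mu_\infty=0$. Then, for some quadrant and some $|z|\ge1$, the operator $H=H(z)$ is not bounded below.

Write $|x|$ for the distance to the corner. A cube far from the corner meets at most one edge. By Lemma 4, there is therefore $r$ such that $\|Hg\|\ge\frac12\bar\mu\|g\|$ for all $g$ supported in $\{|x|>r\}$.

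Choose $\gamma>0$ with $\nu(e^\gamma-1)\le\bar\mu/4$. For large $\ell$, let

$$
\eta(x)=\mathbf 1_{\{|x|>r\}}\,e^{\gamma\min(|x|,\,\ell-2)},
$$

and take a unit vector $f$ with $\|Hf\|\le e^{-\gamma\ell}$. For neighboring sites $x,y$ outside radius $r$, we have $|\eta(x)-\eta(y)|\le(e^\gamma-1)\eta(y)$. Commuting $H$ with $\eta$ gives

$$
\tfrac12\bar\mu\|\eta f\|\le\|H\eta f\|\le1+\nu e^{\gamma(r+1)}+\tfrac14\bar\mu\|\eta f\|.
$$

So $\|\eta f\|$ is bounded independently of $\ell$, and the part of $f$ outside radius $\ell-2$ has norm $O(e^{-\gamma\ell})$. Removing that part leaves a test vector in the box. Hence $\mu_\ell=O(e^{-\gamma\ell})$.

On the other hand, if $P_\ell$ exists, then (9) and (10) with $\bar p=\|P_\ell\|$ give $\mu_\ell\ge1/(3\bar p^2)$. Therefore

$$
J_\ell^\star\ge\|P_\ell\|\ge(3\mu_\ell)^{-1/2}.
$$

The optimal cost is thus infinite or exponentially large for all large $\ell$, which contradicts the promise. ∎
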